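\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\H{\mathcal{H}}
\def\K{\mathcal{K}}
\def\A{\mathfrak{A}}
\def\E{\mathfrak{E}}
\def\M{\mathcal{M}}
\def\Rc{\mathcal{R}}
\def\Tr{\mathrm{Tr}\,}
\def\Re{\mathrm{Re}\,}
\def\Im{\mathrm{Im}\,}
\def\e{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{define}[theorem]{Definition}

\title{An uncertainty principle for quantum statistical models with application to quantum local asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give necessary and sufficient conditions for quantum local asymptotic normality (q-LAN) of an arbitrary sequence of models, with no assumption of independence, smoothness or constant rank. Suppose that fidelities decay at least at a Gaussian rate, and that limiting power functions grow at most at the matching rate in the complex domain. Then the square-root likelihood ratios of Fujiwara and Yamagata have the q-LAN expansion, and the canonical commutation relations hold with a classical, possibly random, commutation matrix. For one parameter the two inequalities are equivalent to q-LAN. For several parameters they are equivalent to q-LAN along every line, and one numerical condition decides joint q-LAN. Gaussian fidelities alone suffice for pure states, but not for mixed states.
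\end{abstract}

\section{Introduction}

In \cite{FY17}, Fujiwara and Yamagata decomposed a density operator $\sigma$ relative to another density operator $\rho$ as
\begin{equation}\label{eq:Leb}
 \sigma=R\rho R+\sigma^\perp\qquad(R\ge0,\ \sigma^\perp\ge0,\ \Tr\rho\sigma^\perp=0),
\end{equation}
and thereby extended the theory of quantum local asymptotic normality (q-LAN) of \cite{YFG} to models of varying rank. The operator $R=\Rc(\sigma|\rho)$ is called the {\em square-root likelihood ratio}. In the form that the theory reached in \cite{FY20}, a sequence of local models $\{\rho^{(n)}_h\mid h\in\R^d\}$ is q-LAN if there are observables $\Delta^{(n)}=(\Delta^{(n)}_1,\dots,\Delta^{(n)}_d)$ that converge in law to a quantum Gaussian state $N(0,J)$ and satisfy
\[
 \Rc(\rho_h^{(n)}|\rho_0^{(n)})\simeq\exp\left(\tfrac12 h\cdot\Delta^{(n)}-\tfrac14h^\top Jh\right).
\]
The quantum third lemma of Le Cam rests on this expansion. Together with a further assumption called D-extendibility, so do the efficiency theories for estimators \cite{FY23} and tests \cite{KLY}.

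It is much less clear which models have such an expansion. The operator $R$ is a geometric mean, and it can rarely be computed for correlated states. The general sufficient conditions in \cite{YFG,FY17,FY20} concern i.i.d.~models, as do the limit theorems of \cite{GJ,KG} for other notions of q-LAN. Dependent pure states can be treated through the convergence of their inner products \cite{GK}, but mixed states have no such inner products. Moreover, the definition postulates the canonical commutation relations without saying why they should arise. We know of no earlier necessary and sufficient condition for the expansion that applies to general mixed states.

Fix a real positive definite $d\times d$ matrix $V$, and put
\[
 q(z):=z^\top Vz\quad(z\in\C^d),\qquad \gamma(h,k):=e^{-q(h-k)/8}.
\]
Let $F(A,B):=\|\sqrt A\sqrt B\|_1$ be the fidelity. A {\em limiting power function} is a cluster point, under pointwise convergence on $\R^d$, of the functions $h\mapsto\Tr\rho_h^{(n)}T^{(n)}$ for some tests $0\le T^{(n)}\le I$. We consider two inequalities, in which $C$ is any finite constant.
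\begin{itemize}
\item[(U1)] $\limsup_n F(\rho_h^{(n)},\rho_k^{(n)})\le C\gamma(h,k)$ for all $h,k\in\R^d$.
\item[(U2)] Every limiting power function $\pi$ extends to an entire function on $\C^d$ with $|\pi(x+iy)|\le Ce^{q(y)/2}$ for $x,y\in\R^d$.
\end{itemize}
The first is a lower bound on the information in the model, and the second is an upper bound. Neither mentions a likelihood ratio or a central sequence.

This paper has two aims. The first is to prove that (U1) and (U2) together force the expansion, and that they are also necessary for it (Theorem \ref{thm:main}). The second is to derive the commutation relations from them (Theorems \ref{thm:weyl} and \ref{thm:comm}). The commutators of the central sequence always become classical variables. They may be random, and this is the only way in which a model that is q-LAN along every line can fail to be q-LAN.

The result is an analogue of Hardy's uncertainty principle \cite{Hardy}, and we borrow Hardy's use of the Phragm\'en--Lindel\"of theorem. His principle is also known to make the Gaussian extremal among nonnegative positive definite functions \cite[Proposition 4.1]{JMR}. The obstacle here is that the fidelity of mixed states is neither a positive definite kernel nor the modulus of an analytic function. We construct instead a subharmonic function that is bounded by a fidelity on the real axis and equals a trace norm on the imaginary axis.

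Section \ref{sec:fid} contains two lemmas on matrices, and Section \ref{sec:up} proves the uncertainty principle for limit models. Section \ref{sec:qlan} derives the characterization of q-LAN. Section \ref{sec:ex} gives an application to a noisy spin chain and two counterexamples, and Section \ref{sec:conc} lists some questions. The Appendix recalls the terminology of \cite{FY20}.

\section{Fidelity and likelihood ratio}\label{sec:fid}

We write $\|\cdot\|_\alpha$ for the Schatten (quasi-)norms, and use H\"older's inequality and the subadditivity of $\|\cdot\|_\alpha^\alpha$ for $\alpha\le1$ freely \cite{Bhatia}. An {\em amplitude} of $A\ge0$ is a rectangular matrix $Y$ with $YY^*=A$. If $Y,Y'$ are amplitudes of $A,B$, then $\|Y^*Y'\|_1=F(A,B)$ \cite{Uhlmann}. Placing amplitudes side by side, we obtain
\begin{equation}\label{eq:subadd}
 F\Big(\sum_jA_j,\sum_lB_l\Big)\le\sum_{j,l}F(A_j,B_l).
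\end{equation}
In \eqref{eq:Leb}, the product $R\sqrt\rho$ does not depend on the version of $R$ \cite{FY17}. Since $\sqrt\rho\,\sigma\sqrt\rho=(\sqrt\rho R\sqrt\rho)^2$, we have
\begin{equation}\label{eq:RF}
 \Tr\rho R=F(\rho,\sigma).
\end{equation}

The first lemma says that a positive approximate solution of $\sigma=T\rho T$ is close to $R$, whatever the dimension. A related stability property of Uhlmann's transformation is studied in \cite{BMY}.

\begin{lemma}\label{lem:stab}
Let $\rho,\sigma$ be states and $R=\Rc(\sigma|\rho)$. If $T\ge0$ and $\|T\rho T-\sigma\|_1\le\e^2$, then
\[
 \|(R-T)\sqrt\rho\|_2\le\e+2\sqrt{\e\|T\|}.
\]
\end{lemma}

\begin{proof}
Write $T\sqrt\rho=\sqrt{T\rho T}\,U_0$ with $U_0$ unitary, and put
\[
 Y_0=(\sqrt\rho,\,0),\qquad Y=(\sqrt\sigma U_0,\,0),\qquad Y_1=(R\sqrt\rho,\,\sqrt{\sigma^\perp}).
\]
The Powers--St{\o}rmer inequality gives $\|Y-TY_0\|_2\le\e$. Both $Y$ and $Y_1$ are amplitudes of $\sigma$, so $Y_1=YU$ for a unitary $U$. By \eqref{eq:RF},
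\[
 \Tr Y_0^*TY_0-\e\le\Re\Tr Y_0^*Y\le F(\rho,\sigma)=\Tr Y_0^*YU\le\Re\Tr Y_0^*TY_0U+\e.
\]
Hence $\|\sqrt TY_0(I-U)\|_2^2=2\Re\Tr Y_0^*TY_0(I-U)\le4\e$. It follows that
\[
 \|Y_1-TY_0\|_2\le\|(Y-TY_0)U\|_2+\|TY_0(U-I)\|_2\le\e+2\sqrt{\e\|T\|},
\]
and the first block of $Y_1-TY_0$ is $(R-T)\sqrt\rho$.
\end{proof}

We next need a substitute for the fidelity of matrices that are not positive. For $N=1,2,4,8,\dots$, let
\[
 \Phi_N(A,B):=\|(AB)^N\|_\alpha^\alpha,\qquad \alpha:=\frac1{2N}.
\]

\begin{lemma}\label{lem:Phi}
The following hold in every dimension.
\begin{itemize}
\item[{\rm(a)}] $\Phi_{2N}(A,B)\le\Phi_N(A,B)\le(\|A\|_1\|B\|_1)^{1/2}$, and $\Phi_N(A,A^*)=\|A\|_1$.
\item[{\rm(b)}] If $A,B\ge0$, then $\Phi_N(A,B)\le(\|A\|_1\|B\|_1)^{\alpha/2}F(A,B)^{1-\alpha}$.
\item[{\rm(c)}] If $A,B,A',B'$ have trace norm at most $L$, and $\|A-A'\|_1,\|B-B'\|_1\le\delta$, then $|\Phi_N(A,B)-\Phi_N(A',B')|\le2NL^{1-\alpha}\delta^\alpha$.
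\item[{\rm(d)}] If $A(\zeta),B(\zeta)$ are holomorphic in $\zeta\in\C$, then $\log\Phi_N(A(\zeta),B(\zeta))$ is subharmonic or identically $-\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
The inequalities in (a) are H\"older's inequality, and the equality is immediate. For (b), put $K=\sqrt A\sqrt B$ and apply H\"older's inequality to
\[
 (AB)^N=\sqrt A\,K(K^*K)^{N-1}\sqrt B,
\]
with exponent $2$ for the outer factors and $1$ for the others. For (c), expand $(AB)^N-(A'B')^N$ as a telescoping sum of $2N$ products.

Part (d) is an instance of the log-subharmonicity of singular values \cite{Aupetit}. Let $s_1\ge s_2\ge\cdots$ be the singular values of $Z=(AB)^N$. Each sum $\sum_{j\le m}\log s_j=\log\|\wedge^mZ\|$ is subharmonic. Hence so is $\sum_jw_j\log s_j$ for every decreasing probability vector $w$. Now
\[
 \log\sum_js_j^\alpha=\max_w\sum_jw_j(\alpha\log s_j-\log w_j),
\]
and the left side is continuous with values in $[-\infty,\infty)$.
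\end{proof}

\section{Uncertainty principle}\label{sec:up}

From now on $\rho_h^{(n)}$, $h\in\R^d$, are density operators on finite dimensional Hilbert spaces $\H^{(n)}$. Nothing is assumed about their dependence on $h$ or $n$. It is convenient to use the unnormalized operators
\[
 \tau_h^{(n)}:=e^{q(h)/2}\rho_h^{(n)}.
\]

\subsection{The limit model}

Fix a free ultrafilter $\omega$ on $\mathbb N$. We form the limit by the standard ultraproduct construction (cf.~\cite{Groh}); see \cite{Takesaki} for the operator algebra facts used below.

Let $\A$ be the $C^*$-ultraproduct of the algebras $B(\H^{(n)})$, and let $\E$ be the Banach space ultraproduct of their trace classes. The pairing $\lim_\omega\Tr A^{(n)}b^{(n)}$ embeds $\E$ isometrically in $\A^*$. Let $\M=\A^{**}$, acting on the Hilbert space $\K$ of the universal representation. Then $\A^*$ is the predual of $\M$. Each positive $\varphi\in\A^*$ is {\em represented} by a vector $\psi\in\K$, meaning that $\varphi=\langle\psi,\,\cdot\,\psi\rangle$. As for density matrices, we write $(a\varphi b)(x):=\varphi(bxa)$.

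Let $\rho_h,\tau_h\in\E$ be the classes of $\rho_h^{(n)},\tau_h^{(n)}$, and let $\psi_h$ represent $\tau_h$. Let $P\in\M$ be the supremum of the supports of the $\tau_h$. Thus $P\K$ is the closed span of the vectors $\M'\psi_h$, $h\in\R^d$.

Assume (U2). Every contraction in $\A$ is a combination of four tests with coefficients of modulus one. Hence $h\mapsto\tau_h$ extends to a weak-$*$ holomorphic function $\tau:\C^d\to\A^*$ with
\begin{equation}\label{eq:growth}
 \|\tau_{x+iy}\|\le4Ce^{q(x)/2}.
\end{equation}
Being locally bounded, it is holomorphic in norm. Its Taylor coefficients at $0$ are norm limits of real finite differences, so it takes values in $\E$. By analytic continuation,
\[
 \tau_z(1)=e^{q(z)/2},\qquad \tau_z^*=\tau_{\bar z},\qquad \tau_z=P\tau_zP .
\]

\subsection{Imaginary translations}

The next lemma is Hardy's argument \cite{Hardy}, stated for subharmonic functions.

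\begin{lemma}\label{lem:hardy}
Let $u$ be subharmonic on $\C$. If $u(s)\le c_0$ and $u(s+it)\le c_0+c_1s^2$ for all real $s,t$, then $u$ is constant.
\end{lemma}

\begin{proof}
Let $\e>0$, and take $\theta<\pi/2$ so large that $c_1\cos\theta\le\e\sin\theta$. The subharmonic function $u-\e st$ is at most $c_0$ on both edges of the sector $0\le\arg(s+it)\le\theta$, and is bounded above there by $c_0+c_1|s+it|^2$. Since $2<\pi/\theta$, the Phragm\'en--Lindel\"of theorem \cite[Section 2.3]{Ransford} bounds it by $c_0$ in the sector. Let $\theta\uparrow\pi/2$ and then $\e\downarrow0$, and treat the other quadrants by reflection. We get $u\le c_0$ on $\C$. A subharmonic function on $\C$ that is bounded above is constant.
\end{proof}

\begin{lemma}\label{lem:add}
Assume {\rm(U1)} and {\rm(U2)}. Then, for all $a_1,\dots,a_m,y\in\R^d$,
\[
 \Big\|\sum_{j=1}^m\tau_{a_j+iy}\Big\|=\sum_{j=1}^m\tau_{a_j}(1).
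\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:Phi}(c), $\Phi_N$ defines a continuous function on $\E\times\E$. Put
\[
 A(\zeta):=\sum_j\tau_{a_j+\zeta y},\qquad u_N(\zeta):=\log\Phi_N(A(\zeta),A(-\zeta)).
\]
We claim that $u_N$ is subharmonic. Replace $A$ by a Taylor polynomial, and choose bounded sequences representing its coefficients. For $\delta>0$, the functions $\log(\delta+\Phi_N(A^{(n)}(\zeta),A^{(n)}(-\zeta)))$ are subharmonic and locally equicontinuous, by Lemma \ref{lem:Phi}(c) and (d). Their limit along $\omega$ is therefore subharmonic. Letting the degree tend to infinity and then $\delta\downarrow0$ proves the claim.

By Lemma \ref{lem:Phi}(a), the $u_N$ decrease to a subharmonic function $u$. Since $A(-it)=A(it)^*$ for real $t$, the same lemma gives
\[
 u(0)=\log\|A(0)\|,\qquad u(i)=\log\|A(i)\|.
\]
Together with \eqref{eq:growth}, it also gives $u(s+it)\le c_0+c_1s^2$ for some constants.

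It remains to bound $u$ on the real axis. Condition (U1) reads
\[
 \limsup_nF(\tau^{(n)}_h,\tau^{(n)}_k)\le Ce^{q(h+k)/8}.
\]
So, for real $s$, Lemma \ref{lem:Phi}(b) and \eqref{eq:subadd} yield
\[
 e^{u(s)}\le\sum_{j,l}\lim_\omega F\big(\tau^{(n)}_{a_j+sy},\tau^{(n)}_{a_l-sy}\big)\le C\sum_{j,l}e^{q(a_j+a_l)/8}.
\]
This bound does not depend on $s$. Lemma \ref{lem:hardy} now gives $u(i)=u(0)$.
\end{proof}

Lemma \ref{lem:add} is a case of equality in the triangle inequality, so the functionals $\tau_{a+iy}$ have a common phase. We say that a unitary $u\in P\M P$ {\em implements} $y\in\R^d$ if
\[
 u\tau_zu=\tau_{z+iy}\qquad(z\in\C^d).
\]
By analytic continuation, it is enough to check this for real $z$.

\begin{lemma}\label{lem:impl}
Assume {\rm(U1)} and {\rm(U2)}. Then every $y\in\R^d$ is implemented by a unitary.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:add} to $y/2$, both for a finite set of points and for each point separately. A contraction that norms the sum must then norm each summand. By weak-$*$ compactness, there is one contraction $w\in\M$ such that
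\[
 \tau_{a+iy/2}(w^*)=\|\tau_{a+iy/2}\|\qquad(a\in\R^d).
\]
Fix $a$. By the polar decomposition, $\tau_{a+iy/2}=\langle\xi,\,\cdot\,\eta\rangle$ with $\|\xi\|^2=\|\eta\|^2=\|\tau_{a+iy/2}\|$. The last display forces $w\xi=\eta$ and $w^*\eta=\xi$. Since $\tau_{a-iy/2}=\langle\eta,\,\cdot\,\xi\rangle$, we get
\[
 w\tau_{a-iy/2}w=\tau_{a+iy/2},\qquad w^*\tau_{a+iy/2}w^*=\tau_{a-iy/2}.
\]
Continuing in $a$ and putting $u=PwP$, we obtain $u\tau_zu=\tau_{z+iy}$ and $u^*\tau_zu^*=\tau_{z-iy}$ for all $z$.

In particular $\tau_a=u^*u\,\tau_a\,uu^*$ for real $a$. Evaluation at $1$ gives $\langle uu^*\psi_a,u^*u\psi_a\rangle=\|\psi_a\|^2$. Hence the positive contractions $uu^*$ and $u^*u$ fix every $\psi_a$, and both equal $P$.
\end{proof}

\subsection{Commutation relations}

\begin{theorem}[uncertainty principle]\label{thm:weyl}
Assume {\rm(U1)} and {\rm(U2)}. There are a strongly continuous family of unitaries $W(\xi)\in P\M P$, $\xi\in\R^d$, and a skew-symmetric matrix $S=(S_{jk})$ of commuting self-adjoint operators affiliated with $P\M P$, with the following properties.
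\begin{itemize}
\item[{\rm(i)}] $W(\xi)W(\eta)=e^{i\xi^\top S\eta}\,W(\xi+\eta)$. The spectral projections of $S$ commute with every $W(\xi)$ and every $\tau_h$.
\item[{\rm(ii)}] Write $W(tv)=e^{itX(v)}$. Then $X(v)$ has law $N(v^\top Vh,q(v))$ under $\rho_h$, and $e^{X(v)/2}\psi_h$ represents $\tau_{h+v}$.
\item[{\rm(iii)}] If $u$ implements $y$, then $u^2=W(y)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mathcal N$ be the group of unitaries of $P\M P$ that commute with every $\tau_h$. We use the following observation.
\begin{equation}\label{eq:AB}
\begin{gathered}
 \text{If $A,B\in P\M P$ are unitary and $A\tau_hB=\tau_h$ for all $h\in\R^d$,}\\
 \text{then $B=A^*$ and $A\in\mathcal N$.}
\end{gathered}
\end{equation}
Indeed, evaluation at $1$ gives $\tau_h(BA)=\tau_h(1)$. So $BA$ fixes every $\psi_h$, and $BA=P$.

If $u$ and $u'$ both implement $y$, then \eqref{eq:AB} with $A=u'^*u$ and $B=uu'^*$ gives $u^2=u'^2$. We may therefore define $W(y)$ by (iii). Then $W(y)$ implements $2y$, and so $W(2y)=W(y)^2$. If $u$ implements $y$ and $g\in\mathcal N$, then $gug^*$ also implements $y$. Hence $W(y)$ commutes with $\mathcal N$. Furthermore,
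\begin{equation}\label{eq:char}
 \rho_h(W(y))=e^{-q(h)/2}\,\tau_{h+iy}(1)=e^{iy^\top Vh-q(y)/2}.
\end{equation}
It follows that $W(y)\to P$ strongly as $y\to0$.

Now let $Z(\xi,\eta):=W(\xi+\eta)^*W(\xi)W(\eta)$. The two expressions
\[
 W(\xi+\eta)\,\tau_h\,W(\xi+\eta),\qquad W(\xi)W(\eta)\,\tau_h\,W(\eta)W(\xi)
\]
both equal $\tau_{h+2i(\xi+\eta)}$. By \eqref{eq:AB}, $Z(\xi,\eta)$ belongs to $\mathcal N$ and has inverse $W(\eta)W(\xi)W(\xi+\eta)^*$. Thus the $Z(\xi,\eta)$ are central in the group generated by the $W(\xi)$, and $Z(\eta,\xi)=Z(\xi,\eta)^{-1}$.

The group commutator
\[
 \Gamma(\xi,\eta):=W(\xi)W(\eta)W(\xi)^*W(\eta)^*=Z(\xi,\eta)^2
\]
is consequently an alternating bicharacter. It is strongly continuous in each variable, because $W$ is continuous at $0$. Squaring $W(\xi+\eta)=W(\xi)W(\eta)Z(\xi,\eta)^{-1}$ gives $Z(2\xi,2\eta)=\Gamma(\xi,\eta)^2$. So $Z$ is also a separately continuous alternating bicharacter. Stone's theorem now gives $Z(\xi,\eta)=e^{i\xi^\top S\eta}$, where $S$ is affiliated with the abelian von Neumann algebra generated by the values of $Z$. This proves (i). The relation in (i) also extends the continuity of $W$ from $0$ to all of $\R^d$, and shows that $t\mapsto W(tv)$ is a group.

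The law of $X(v)$ is read off from \eqref{eq:char}. In particular, $\psi_h$ lies in the domain of $e^{\zeta X(v)}$ for every $\zeta\in\C$. The entire functions
\[
 \zeta\mapsto\big\langle e^{\bar\zeta X(v)/2}\psi_h,\ \cdot\ e^{\zeta X(v)/2}\psi_h\big\rangle,\qquad \zeta\mapsto\tau_{h+\zeta v}
\]
agree at $\zeta=it$, since $W(tv/2)$ implements $tv$. They therefore agree at $\zeta=1$, which proves (ii).
\end{proof}

To return to finite $n$, we approximate $X(v)$ by bounded operators that depend linearly on $v$. We extend $X(v)$ by zero on $(1-P)\K$.

\begin{lemma}\label{lem:approx}
In the setting of Theorem \ref{thm:weyl}, let $L,\e>0$. Given finitely many bounded continuous functions $g$ on $\R$ and finitely many vectors $\psi\in\K$, there are self-adjoint $b_1,\dots,b_d\in\A$ such that, for each given $g$ and $\psi$,
\[
 \sup_{|v|\le L}\|(g(v\cdot b)-g(X(v)))\psi\|\le\e.
\]
\end{lemma}

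\begin{proof}
The operators $W(\xi)\exp(i\sum_{j<k}t_{jk}S_{jk})$ form a strongly continuous unitary representation of a two-step nilpotent Lie group. Its G{\aa}rding space is a common core for the generators, and on it $X(v)=\sum_jv^jX(e_j)$ \cite[Chapter 10]{Schmudgen}.

Let $X_j^{[m]}$ be the spectral truncation of $X(e_j)$ to $[-m,m]$. If $v_m\to v$, then both $v_m\cdot X^{[m]}$ and $X(v_m)$ converge to $X(v)$ on this core. By \cite[Theorems VIII.20 and VIII.25]{RS}, both $g(v_m\cdot X^{[m]})$ and $g(X(v_m))$ converge strongly to $g(X(v))$. Hence $g(v\cdot X^{[m]})\psi\to g(X(v))\psi$ uniformly for $|v|\le L$.

Fix a large $m$. By Kaplansky's theorem, each $X_j^{[m]}$ is the strong limit of a bounded net of self-adjoint elements of $\A$. Approximating $g$ by polynomials on a compact interval completes the proof.
\end{proof}

\section{Quantum local asymptotic normality}\label{sec:qlan}

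Let $g_K(x):=\min\{e^{x/2},K\}$. For observables $R^{(n)},X^{(n)}$ and a constant $c>0$, we write {\em $R^{(n)}\simeq c\,e^{X^{(n)}/2}$ under $\rho^{(n)}$} if
\[
 \lim_{K\to\infty}\limsup_{n\to\infty}\big\|\big(R^{(n)}-c\,g_K(X^{(n)})\big)\sqrt{\rho^{(n)}}\big\|_2=0 .
\]
We abbreviate $R_h^{(n)}:=\Rc(\rho^{(n)}_h|\rho^{(n)}_0)$.

\begin{define}[q-LAN]\label{def:qlan}
Let $J$ be a Hermitian positive semidefinite matrix with $\Re J=V$. The model is {\em q-LAN with matrix $J$} if there is a list $\Delta^{(n)}$ of $d$ observables such that, under $\rho_0^{(n)}$,
\[
 \Delta^{(n)}\rightsquigarrow N(0,J),\qquad R_h^{(n)}\simeq e^{-q(h)/4}e^{h\cdot\Delta^{(n)}/2}\quad(h\in\R^d).
\]
\end{define}

This is equivalent to the definition in \cite{FY20,FY23}, as we check in the Appendix.

We first record how such an expansion passes to the limit model. Observables $X^{(n)}$ give a $*$-homomorphism $g\mapsto(g(X^{(n)}))_\omega$ from $C_0(\R)$ to $\A$, and hence a spectral measure $E$ in $\M$. We call $X=\int x\,dE(x)$, extended by zero on $1-E(\R)$, the {\em limit} of $X^{(n)}$. For bounded continuous $g$, the operator $(g(X^{(n)}))_\omega$ commutes with $E(\R)$ and equals $g(X)$ on its range.

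\begin{lemma}\label{lem:limit}
Suppose that, under $\rho^{(n)}$, the law of $X^{(n)}$ converges to a normal law $\mu$ and $\Rc(\sigma^{(n)}|\rho^{(n)})\simeq c\,e^{X^{(n)}/2}$, where $c^2\int e^xd\mu=1$. If $\psi$ represents $(\rho^{(n)})_\omega$, then $E(\R)\psi=\psi$, the limit $X$ has law $\mu$ in the state $\psi$, and $c\,e^{X/2}\psi$ represents $(\sigma^{(n)})_\omega$.
\end{lemma}

\begin{proof}
The first two claims follow from weak convergence. The expansion gives $\Tr\rho^{(n)}(R^{(n)})^2\to1$ for $R^{(n)}=\Rc(\sigma^{(n)}|\rho^{(n)})$, so the trace of the singular part tends to zero. Thus $(\sigma^{(n)})_\omega$ is the norm limit, as $K\to\infty$, of the functionals represented by $c\,g_K(X)\psi$.
\end{proof}

\begin{lemma}\label{lem:nec}
If the model is q-LAN with $J=V+iS_0$, then {\rm(U1)} and {\rm(U2)} hold with $C=1$, and
\begin{equation}\label{eq:hol}
 \lim_n\Tr\rho_0^{(n)}R_h^{(n)}R_k^{(n)}=\gamma(h,k)\,e^{-ih^\top S_0k/4}\qquad(h,k\in\R^d).
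\end{equation}
\end{lemma}

\begin{proof}
Fix $\omega$, and put $\Psi(\xi):=(e^{i\xi\cdot\Delta^{(n)}})_\omega\psi_0$. By \eqref{eq:qchar} with two factors, these vectors have the inner products of coherent vectors in a Fock space. So $\Psi$ extends to an entire function on $\C^d$ with
\[
 \langle\Psi(\xi),\Psi(\eta)\rangle=\exp\left(-\tfrac12q(\bar\xi-\eta)-i\bar\xi^\top S_0\eta\right).
\]
If $X$ is the limit of $h\cdot\Delta^{(n)}$, then $\Psi(-ih/2)=e^{X/2}\psi_0$ by analytic continuation. This vector represents $\tau_h$ by Lemma \ref{lem:limit}. The inner product of two such vectors gives \eqref{eq:hol} along $\omega$. The function
\[
 \tau_z=\langle\Psi(-i\bar z/2),\ \cdot\ \Psi(-iz/2)\rangle
\]
is entire, and its norm at $z=x+iy$ is at most $e^{q(x)/2}$. As $\omega$ is arbitrary, \eqref{eq:hol} and (U2) follow.

Continuing \eqref{eq:qchar} with three factors in the same way gives
\[
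 \Tr\rho_h^{(n)}e^{i\xi\cdot\Delta^{(n)}}\to e^{i\xi^\top Vh-q(\xi)/2},
\]
which is the quantum third lemma of \cite{YFG,FY17,FY20}. Take $v=h-k$. The limit laws of $v\cdot\Delta^{(n)}$ under $\rho_h^{(n)}$ and $\rho_k^{(n)}$ are normal with variance $q(v)$, and their means differ by $q(v)$. Their Hellinger affinity is $\gamma(h,k)$. The fidelity is at most the affinity of the outcome laws on any finite partition of $\R$ into intervals. Letting $n\to\infty$ and then refining the partition gives (U1).
\end{proof}

We can now prove the main result.

\begin{theorem}[characterization of q-LAN]\label{thm:main}
For any sequence of quantum statistical models $\{\rho_h^{(n)}\mid h\in\R^d\}$, the following are equivalent.
\begin{itemize}
\item[{\rm(a)}] Conditions {\rm(U1)} and {\rm(U2)} hold for some $C<\infty$.
\item[{\rm(b)}] For all $a,v\in\R^d$ with $v\ne0$, the one-parameter model $\{\rho^{(n)}_{a+tv}\mid t\in\R\}$ is q-LAN with $J=q(v)$.
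\item[{\rm(c)}] There is one list $\Delta^{(n)}$ of $d$ observables such that, for all $h,v\in\R^d$, under $\rho_h^{(n)}$,
\[
 v\cdot\Delta^{(n)}\rightsquigarrow N(v^\top Vh,\,q(v)),\qquad
 \Rc(\rho^{(n)}_{h+v}|\rho^{(n)}_h)\simeq e^{-(q(h+v)-q(h))/4}\,e^{v\cdot\Delta^{(n)}/2}.
\]
\end{itemize}
In this case one can take $C=1$, and $F(\rho_h^{(n)},\rho_k^{(n)})\to\gamma(h,k)$. Every q-LAN model with $\Re J=V$ satisfies these conditions, and for $d=1$ they are equivalent to q-LAN with $J=V$.
\end{theorem}

\begin{proof}
We first prove (a) $\Rightarrow$ (c). Fix $\omega$ and apply Theorem \ref{thm:weyl}. Part (ii) of that theorem gives
\[
 \|g_K(X(v))\,\tau_h\,g_K(X(v))-\tau_{h+v}\|\le\delta_K(h,v),
\]
where
\[
 \delta_K(h,v):=2e^{q(h+v)/4}\big\|\big(e^{X(v)/2}-g_K(X(v))\big)\psi_h\big\|.
\]
The last norm is a Gaussian integral. So $\delta_K$ does not depend on $\omega$, is continuous in $(h,v)$, and decays faster than any power of $K$. By \eqref{eq:growth} and Cauchy's estimate, there is also a continuous function $D(h,k)$, zero on the diagonal and independent of $\omega$, with $\|\tau_h-\tau_k\|\le D(h,k)$. In particular,
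\begin{equation}\label{eq:cont}
 \limsup_n\|\tau_h^{(n)}-\tau_k^{(n)}\|_1\le D(h,k).
\end{equation}

Enumerate $\mathbb Q^d$. Call a list $\Delta$ of observables on $\H^{(n)}$ {\em $m$-good} if
\begin{gather*}
 \big|\Tr\rho_h^{(n)}e^{iv\cdot\Delta}-e^{iv^\top Vh-q(v)/2}\big|\le\frac1m,\\
 \big\|g_K(v\cdot\Delta)\,\tau_h^{(n)}g_K(v\cdot\Delta)-\tau_k^{(n)}\big\|_1\le\delta_K(h,v)+D(h+v,k)+\frac1m
\end{gather*}
for all $h,k$ among the first $m$ rational points, all positive integers $K\le m$, and all $|v|\le m$.

By Lemma \ref{lem:approx}, there are self-adjoint $b_1,\dots,b_d\in\A$ that satisfy these inequalities in the limit model, with $1/(2m)$ in place of $1/m$. Represent them by bounded sequences of observables. The left sides are then equicontinuous in $v$, so the representatives are $m$-good for all $n$ in some member of $\omega$. Since $\omega$ is arbitrary, an $m$-good list exists for all sufficiently large $n$.

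Choose $\Delta^{(n)}$ to be $m(n)$-good, where $m(n)\to\infty$. For arbitrary $h,v\in\R^d$, approximate $h$ and $h+v$ by rational points and use \eqref{eq:cont}. This gives the limit law in (c), and also
\[
 \limsup_n\big\|g_K(v\cdot\Delta^{(n)})\,\tau_h^{(n)}g_K(v\cdot\Delta^{(n)})-\tau_{h+v}^{(n)}\big\|_1\le\delta_K(h,v).
\]
Apply Lemma \ref{lem:stab} with $T=e^{-(q(h+v)-q(h))/4}g_K(v\cdot\Delta^{(n)})$. Since $\|T\|=O(K)$ and $K\sqrt{\delta_K}\to0$, we obtain the expansion in (c) along integers $K$. Real $K$ follow from the limit law.

For (c) $\Rightarrow$ (b), use the central sequence $v\cdot\Delta^{(n)}-v^\top Va$.

We next prove (b) $\Rightarrow$ (a). Apply Lemma \ref{lem:nec} to the line through $h$ and $k$, with base point $h$. By \eqref{eq:RF} and \eqref{eq:hol}, $F(\rho_h^{(n)},\rho_k^{(n)})\to\gamma(h,k)$.

Now let $\pi$ be a limiting power function. The same lemma shows that each function $t\mapsto\pi(a+tv)$ has an entire extension bounded by $e^{(\Im t)^2q(v)/2}$. In particular $\pi$ is Lipschitz. Let $\pi_\e$ be the convolution of $\pi$ with the Gaussian density of covariance $\e I$; this is an entire function on $\C^d$. Its restriction to a complex line $x+ty$, with $x,y$ real, is an average of the extensions along parallel lines. Taking $t=i$ gives $|\pi_\e(x+iy)|\le e^{q(y)/2}$. Montel's theorem, with $\e\to0$, yields (U2) with $C=1$.

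The last sentence of the theorem follows from Lemma \ref{lem:nec} and (b).
\end{proof}

For $d\ge2$, statement (c) gives the expansion of Definition \ref{def:qlan} and the normality of every linear combination of $\Delta^{(n)}$. What remains is the joint law, which is governed by the commutators.

\begin{theorem}[commutators are classical]\label{thm:comm}
Assume the conditions of Theorem \ref{thm:main}, and let $\Delta^{(n)}$ be as in {\rm(c)}. Put $W^{(n)}(\xi):=e^{i\xi\cdot\Delta^{(n)}}$.
\begin{itemize}
\item[{\rm(i)}] For all $\xi,\eta,\xi',h\in\R^d$, the unitaries $Z^{(n)}:=W^{(n)}(\xi+\eta)^*W^{(n)}(\xi)W^{(n)}(\eta)$ satisfy
\[
 \big\|[Z^{(n)},\rho_h^{(n)}]\big\|_1\to0,\qquad \Big\|[Z^{(n)},W^{(n)}(\xi')]\sqrt{\rho_h^{(n)}}\Big\|_2\to0 .
\]
\item[{\rm(ii)}] Let $S_0$ be real and skew-symmetric. The model is q-LAN with $J=V+iS_0$ if and only if \eqref{eq:hol} holds.
\item[{\rm(iii)}] If $|\Tr\rho_0^{(n)}R_h^{(n)}R_k^{(n)}|\to\gamma(h,k)$ for all $h,k$, then every subsequence has a further subsequence that is q-LAN with $\Re J=V$.
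\end{itemize}
\end{theorem}

\begin{proof}
Fix $\omega$, and let $X'$ be the limit of $v\cdot\Delta^{(n)}$. By Lemma \ref{lem:limit}, $e^{tX'/2}\psi_h$ represents $\tau_{h+tv}$ for real $t$, and so lies in $P\K$. Continuing to imaginary $t$ shows that $X'$ commutes with $P$ and that $Pe^{iX'/2}$ implements $v$. By Theorem \ref{thm:weyl}(iii), $(W^{(n)}(v))_\omega$ restricts to $W(v)$ on $P\K$. Thus (i) follows from Theorem \ref{thm:weyl}(i).

Let $Q_L$ be the spectral projection of $S$ on which all its entries are bounded by $L$. For real $s$,
\[
 \langle W(-sh)\psi_0,\,Q_LW(sk)\psi_0\rangle=\langle\psi_0,\,Q_Le^{is^2h^\top Sk}\,W(s(h+k))\psi_0\rangle .
\]
Both sides extend to entire functions of $s$. Put $s=-i/2$ and let $L\to\infty$. With $m=(h+k)/2$, the expansion in (c) then gives
\begin{equation}\label{eq:holS}
\begin{split}
 \lim_\omega\Tr\rho_0^{(n)}R_h^{(n)}R_k^{(n)}
 &=e^{-(q(h)+q(k))/4}\big\langle e^{X(h)/2}\psi_0,\,e^{X(k)/2}\psi_0\big\rangle\\
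 &=\gamma(h,k)\,\rho_m\big(e^{-ih^\top Sk/4}\big).
\end{split}
\end{equation}

Suppose that this has modulus $\gamma(h,k)$ for all $h,k$. Then $e^{X(m)/2}\psi_0$ is an eigenvector of $e^{-ih^\top Sk/4}$. So is $\psi_0$, because $e^{X(m)/2}$ is injective and commutes with $S$. Hence $S\psi_0=S_\omega\psi_0$ for a real skew-symmetric matrix $S_\omega$, and \eqref{eq:holS} equals $\gamma(h,k)e^{-ih^\top S_\omega k/4}$. Theorem \ref{thm:weyl}(i) and \eqref{eq:char} give
\[
 \rho_0\big(W(\xi_1)\cdots W(\xi_r)\big)=\exp\Big(i\sum_{t<u}\xi_t^\top S_\omega\xi_u-\frac12\,q\Big(\sum_t\xi_t\Big)\Big).
\]
This is the quasi-characteristic function of $N(0,V+iS_\omega)$. The matrix $V+iS_\omega$ is positive semidefinite, being a matrix of second moments.

Under \eqref{eq:hol} we have $S_\omega=S_0$ for every $\omega$, so the model is q-LAN. The converse in (ii) is Lemma \ref{lem:nec}. For (iii), pass to a subsequence along which $\Tr\rho_0^{(n)}R_h^{(n)}R_k^{(n)}$ converges for all rational $h,k$. Along it, $S_\omega$ does not depend on $\omega$.
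\end{proof}

Thus a model is q-LAN with $J=V+iS_0$ exactly when (U1), (U2) and \eqref{eq:hol} hold. If $\rho_z^{(n)}$ is holomorphic on balls exhausting $\C^d$, Montel's theorem gives a direct way to check (U2). It suffices that $\|\rho_z^{(n)}\|_1$ be locally uniformly bounded, with upper limit at most $Ce^{q(\Im z)/2}$. In the two corollaries below, (U2) holds automatically.

\begin{corollary}[pure states]\label{cor:pure}
Let the $\rho_h^{(n)}$ be pure. Then $F(\rho_h^{(n)},\rho_k^{(n)})\to\gamma(h,k)$ for all $h,k$ if and only if every subsequence has a further subsequence that is q-LAN with $\Re J=V$. For $d=1$, the whole sequence is then q-LAN.
\end{corollary}

\begin{proof}
The ``if'' part is contained in Theorem \ref{thm:main}. Conversely, suppose that the fidelities converge. In the Hilbert space ultraproduct of the Hilbert--Schmidt classes, the $\rho_h^{(n)}$ define vectors with Gram kernel $\gamma^2$. These are again coherent vectors, so they extend to an entire function $r_z$ with $\|r_{x+iy}\|=e^{q(y)/2}$.

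Given tests $T^{(n)}$ with limiting power function $\pi$ along $\omega$, the trilinear form
\[
 B(A_1,A_2,A_3):=\lim_\omega\Tr T^{(n)}A_1^{(n)}A_2^{(n)}A_3^{(n)}
\]
has norm at most one on this space. For real $z,w$, purity gives $\pi(z)=\gamma(z,w)^{-2}B(r_z,r_w,r_z)$. The right side is entire, and hence independent of $w\in\C^d$. Taking $w=\bar z$ gives $|\pi(x+iy)|\le e^{-q(y)}e^{3q(y)/2}$, which is (U2).

Finally, if $\rho_h^{(n)}$ and $\rho_k^{(n)}$ are not orthogonal to $\rho_0^{(n)}$, then $|\Tr\rho_0^{(n)}R_h^{(n)}R_k^{(n)}|=F(\rho_h^{(n)},\rho_k^{(n)})$. So Theorem \ref{thm:comm}(iii) applies.
\end{proof}

\begin{corollary}[noise]\label{cor:noise}
Let $\{\rho_h^{(n)}\}$ satisfy the conditions of Theorem \ref{thm:main}, and let $\Lambda^{(n)}$ be positive trace-preserving maps. If $\{\Lambda^{(n)}(\rho_h^{(n)})\}$ satisfies {\rm(U1)}, then it satisfies all the conditions of Theorem \ref{thm:main}.
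\end{corollary}

\begin{proof}
The dual of $\Lambda^{(n)}$ maps tests to tests, so (U2) is inherited.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{A spin chain under arbitrary dephasing}

For even $n$ and $\theta>0$, let $\phi_\theta$ be the ground state of the periodic Ising chain
\[
 -\sum_{j=1}^n\sigma^z_j\sigma^z_{j+1}-\theta\sum_{j=1}^n\sigma^x_j .
\]
By the Perron--Frobenius theorem, its amplitudes in the $\sigma^z$ basis are positive. The overlaps are known exactly \cite{ZP}:
\[
 \langle\phi_\theta,\phi_{\theta'}\rangle=\prod_{m=1}^{n/2}\cos\frac{\vartheta_m(\theta)-\vartheta_m(\theta')}2,\qquad
 \vartheta_m(\theta)=\arg\big(\theta-e^{-i(2m-1)\pi/n}\big).
\]
Fix $0<\theta_0<1$, and let $\rho_h^{(n)}$ be the ground state at $\theta_0+h/\sqrt n$ (defined arbitrarily when this number is not positive). Taylor expansion shows that the overlaps converge to $\gamma(h,k)$ with
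\[
 V=\frac1{2\pi}\int_0^\pi\frac{\sin^2p}{(1-2\theta_0\cos p+\theta_0^2)^2}\,dp=\frac1{4(1-\theta_0^2)} .
\]
By Corollary \ref{cor:pure}, the model is q-LAN.

Now let $\Lambda^{(n)}$ be any channel that preserves the diagonal entries in the $\sigma^z$ basis. It may act collectively on all the spins. Measuring in that basis bounds the fidelity of the outputs by $\langle\phi_\theta,\phi_{\theta'}\rangle$, because the amplitudes are positive. By Corollary \ref{cor:noise}, the mixed model $\Lambda^{(n)}(\rho_h^{(n)})$ is q-LAN with the same $V$. No information about its rank, correlations or likelihood ratios was needed.

\subsection{A random commutation matrix}

Let $\bar\rho_h^{(n)}$ be the local i.i.d.~extension of the two-parameter spin-$1/2$ pure state model in \cite[Section 5]{FY17}. It is q-LAN with $V=I$, and $\Im J$ has off-diagonal entries $\pm1$. Consider
\[
 \rho_h^{(n)}:=\tfrac12\,\bar\rho_h^{(n)}\oplus\tfrac12\big(\bar\rho_h^{(n)}\big)^\top .
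\]
This is the image of $\bar\rho_h^{(n)}$ under a positive map that preserves fidelities. By Corollary \ref{cor:noise}, the model is q-LAN along every line. Its likelihood ratios are direct sums, so \eqref{eq:hol} for the two summands gives
\[
 \Tr\rho_0^{(n)}R_h^{(n)}R_k^{(n)}\to\gamma(h,k)\cos\frac{h^1k^2-h^2k^1}4 .
\]
By Lemma \ref{lem:nec}, no subsequence is q-LAN. Here $S_{12}$ is a fair random sign.

\subsection{Gaussian fidelities without q-LAN}

Corollary \ref{cor:pure} does not extend to mixed states, even for one parameter. Thus (U2) cannot be removed from Theorem \ref{thm:main} by strengthening (U1) to an exact limit.

\begin{theorem}\label{thm:counter}
There is a sequence of one-parameter models such that $F(\rho_h^{(n)},\rho_k^{(n)})\to e^{-(h-k)^2/8}$ for all $h,k\in\R$, but no subsequence is q-LAN.
\end{theorem}

\begin{proof}
Let $G(t)=e^{-t^2/8}$. Take a smooth function $0\le\kappa\le1$ that vanishes on $(0,1/2]$ and equals $1$ on $[1,\infty)$. Let $w(s)=c\,s^{-10}\kappa(s)$, normalized to be a probability density on $(0,\infty)$, and put
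\[
 H(t):=G(t)\int_0^\infty|\cos st|\,w(s)\,ds .
\]
We claim that $\widehat H(x)=\int H(t)e^{-ixt}dt$ is negative for large $|x|$.

Write $|\cos|=\cos+2(\cos)_-$, where $(\cdot)_-$ is the negative part, and correspondingly $H=H_1+H_2$. The function $H_1$ is the characteristic function of the convolution of $N(0,1/4)$ with the density $w(|s|)/2$. Hence $x^{10}\widehat H_1(x)\to\pi c$ as $|x|\to\infty$. For $t\ne0$,
\[
 H_2(t)=2c\,G(t)\,|t|^9\int_{\pi/2}^\infty(\cos r)_-\,r^{-10}\,\kappa(r/|t|)\,dr .
\]
This function is smooth away from $0$, and all its derivatives decay rapidly. For $|t|\le\pi/2$ it equals $cA\,G(t)|t|^9$, where
\[
 A=2\int_{\pi/2}^\infty(\cos r)_-\,r^{-10}dr\ge\int_{2\pi/3}^\pi r^{-10}dr\ge\frac1{3\pi^9}.
\]
The tenth distributional derivative of $H_2$ is therefore $2\cdot9!\,cA\,\delta_0$ plus an integrable function. So $x^{10}\widehat H_2(x)\to-2\cdot9!\,cA$. Since $2\cdot9!/(3\pi^9)>8>\pi$, the claim follows.

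Consequently $\widehat G-\e\widehat H\ge0$ for some $\e\in(0,1)$. Then $\chi:=(G-\e H)/(1-\e)$ is the characteristic function of a probability law $\nu$. It is positive, because $H\le G$. We have obtained the decomposition
\begin{equation}\label{eq:decomp}
 G(t)=(1-\e)\,|\chi(t)|+\e\int_0^\infty|G(t)\cos st|\,w(s)\,ds .
\end{equation}

For a finitely supported law $\mu$ on $\R$, let $\Pi_h[\mu]$ be the projection onto the vector $\sum_x\sqrt{\mu(x)}\,e^{ihx}|x\rangle$. The fidelity of $\Pi_h[\mu]$ and $\Pi_k[\mu]$ is the modulus of the characteristic function of $\mu$ at $h-k$. Choose finitely supported laws $\nu_n,\mu_n,w_n$ converging weakly to $\nu$, $N(0,1/4)$ and $w(s)ds$, and let
\[
 \rho_h^{(n)}:=(1-\e)\,\Pi_h[\nu_n]\ \oplus\ \bigoplus_s\e\,w_n(s)\,\Pi_h\big[\mu_n*\tfrac12(\delta_s+\delta_{-s})\big].
\]
Fidelity is additive over direct sums, so the fidelities converge to $G(h-k)$ by \eqref{eq:decomp}.

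On the other hand, the power function of the support projection of $\rho_0^{(n)}$ converges to
\[
 (1-\e)\,\chi(h)^2+\e\,G(h)^2\int_0^\infty\cos^2(sh)\,w(s)\,ds .
\]
This is the characteristic function of a law with infinite tenth moment, so it is not analytic at $0$. By Lemma \ref{lem:nec}, no subsequence is q-LAN.
\end{proof}

\section{Concluding remarks}\label{sec:conc}

We have characterized the q-LAN expansion by two inequalities on the model itself. Under them, the singular part of the Lebesgue decomposition vanishes asymptotically, the square-root likelihood ratio becomes log-normal, and the commutators of the central sequence become classical. None of these properties has to be assumed.

The theorem concerns q-LAN in the sense of \cite{FY20}. It does not assert convergence to a Gaussian shift in Le Cam distance, and the representation theorem of \cite{FY23} still needs an additional hypothesis.

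Several questions remain. The counterexample in Theorem \ref{thm:counter} has unbounded rank, and we do not know whether Gaussian fidelities imply (U2) when the rank is bounded. Our proof gives no rate of convergence. It would also be of interest to find the analogue of the Holevo bound for models whose commutation matrix is random.

\appendix
\section*{Appendix: Terms and notations}

Let $J=V+iS_0$ be positive semidefinite. Following \cite{FY20}, we write $\Delta^{(n)}\rightsquigarrow N(0,J)$ under $\rho^{(n)}$ if the {\em quasi-characteristic functions} converge, that is, if
\begin{equation}\label{eq:qchar}
 \lim_n\Tr\rho^{(n)}\prod_{t=1}^re^{i\xi_t\cdot\Delta^{(n)}}
 =\exp\Big(-\frac12\sum_tq(\xi_t)-\sum_{t<u}\xi_u^\top J\xi_t\Big)
\end{equation}
for all $r$ and all $\xi_1,\dots,\xi_r\in\R^d$. For one observable this is ordinary convergence in law.

Observables $O^{(n)}$ are {\em $L^2$-infinitesimal} if $\Tr\rho^{(n)}(O^{(n)})^2\to0$. They are {\em infinitesimal in distribution} relative to $X^{(n)}$ if
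\[
 \Tr\rho^{(n)}\prod_te^{i(\xi_tX^{(n)}+\eta_tO^{(n)})}
\]
has the same limit for all real $\eta_t$ as for $\eta_t=0$, whatever the real numbers $\xi_t$. Put $X^{(n)}=h\cdot\Delta^{(n)}$, $c=e^{-q(h)/4}$ and $\rho^{(n)}=\rho_0^{(n)}$. The expansion required in \cite{FY20,FY23} is
\begin{equation}\label{eq:FY}
 R_h^{(n)}+O_1^{(n)}=c\,e^{(X^{(n)}+O_2^{(n)})/2},
\end{equation}
where $O_1^{(n)}$ is $L^2$-infinitesimal and $O_2^{(n)}$ is infinitesimal in distribution relative to $X^{(n)}$. We check that, given \eqref{eq:qchar}, this is equivalent to the expansion in Definition \ref{def:qlan}.

Assume \eqref{eq:FY}, and put $Y^{(n)}=X^{(n)}+O_2^{(n)}$. Then $\Tr\rho^{(n)}e^{-itX^{(n)}}e^{itY^{(n)}}\to1$ for all real $t$. By Fourier approximation and tightness,
\[
 \big\|\big(g(Y^{(n)})-g(X^{(n)})\big)\sqrt{\rho^{(n)}}\big\|_2\to0
\]
for every bounded continuous $g$. We also have $(e^{x/2}-g_K(x))^2\le e^x-g_K(x)^2$ and $\Tr\rho^{(n)}(R_h^{(n)})^2\le1$. Therefore
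\[
 \limsup_n\big\|c\big(e^{Y^{(n)}/2}-g_K(Y^{(n)})\big)\sqrt{\rho^{(n)}}\big\|_2^2\le1-c^2\int g_K^2\,dN(0,q(h)),
\]
and the right side tends to zero as $K\to\infty$. Hence $R_h^{(n)}\simeq c\,e^{X^{(n)}/2}$.

Conversely, assume the latter relation. If $K_n\to\infty$ slowly enough, then $O_1^{(n)}:=c\,g_{K_n}(X^{(n)})-R_h^{(n)}$ is $L^2$-infinitesimal. Equation \eqref{eq:FY} then holds with $O_2^{(n)}:=-(X^{(n)}-2\log K_n)_+$. This operator is a function of $X^{(n)}$ that vanishes with probability tending to one, so it is infinitesimal in distribution.

\begin{thebibliography}{99}

\bibitem{Aupetit} B.~Aupetit, On log-subharmonicity of singular values of matrices, {\it Studia Math.} {\bf 122} (1997) 195--200.

\bibitem{Bhatia} R.~Bhatia, {\it Matrix Analysis}, Springer, 1997.

\bibitem{BMY} J.~Bostanci, T.~Metger, and H.~Yuen, Local transformations of bipartite entangled states are rigid, preprint (2025).

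\bibitem{FY17} A.~Fujiwara and K.~Yamagata, Noncommutative Lebesgue decomposition with application to quantum local asymptotic normality, arXiv:1703.07535.

\bibitem{FY20} A.~Fujiwara and K.~Yamagata, Noncommutative Lebesgue decomposition and contiguity with applications in quantum statistics, {\it Bernoulli} {\bf 26} (2020) 2105--2141.

\bibitem{FY23} A.~Fujiwara and K.~Yamagata, Efficiency of estimators for locally asymptotically normal quantum statistical models, {\it Ann. Statist.} {\bf 51} (2023) 1159--1182.

\bibitem{Groh} U.~Groh, Uniform ergodic theorems for identity preserving Schwarz maps on $W^*$-algebras, {\it J. Operator Theory} {\bf 11} (1984) 395--404.

\bibitem{GJ} M.~Gu\c{t}\u{a}, A.~Jen\v{c}ov\'a, Local asymptotic normality in quantum statistics, {\it Comm. Math. Phys.} {\bf 276} (2007) 341--379.

\bibitem{GK} M.~Gu\c{t}\u{a} and J.~Kiukas, Equivalence classes and local asymptotic normality in system identification for quantum Markov chains, {\it Comm. Math. Phys.} {\bf 335} (2015) 1397--1428.

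\bibitem{Hardy} G.~H.~Hardy, A theorem concerning Fourier transforms, {\it J. London Math. Soc.} {\bf 8} (1933) 227--231.

\bibitem{JMR} P.~Jaming, M.~Matolcsi, and Sz.~Gy.~R\'ev\'esz, On the extremal rays of the cone of positive, positive definite functions, {\it J. Fourier Anal. Appl.} {\bf 15} (2009) 561--582.

\bibitem{KG} J.~Kahn and M.~Gu\c{t}\u{a}, Local asymptotic normality for finite dimensional quantum systems, {\it Comm. Math. Phys.} {\bf 289} (2009) 597--652.

\bibitem{KLY} R.~N.~Karmakar, S.~Lahiry, and K.~Yamagata, Asymptotic efficiency of tests for quantum statistical models, arXiv:2611.19141.

\bibitem{Ransford} T.~Ransford, {\it Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{RS} M.~Reed and B.~Simon, {\it Methods of Modern Mathematical Physics I: Functional Analysis}, Academic Press, 1980.

\bibitem{Schmudgen} K.~Schm\"udgen, {\it Unbounded Operator Algebras and Representation Theory}, Birkh\"auser, 1990.

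\bibitem{Takesaki} M.~Takesaki, {\it Theory of Operator Algebras I}, Springer, 1979.

\bibitem{Uhlmann} A.~Uhlmann, The ``transition probability'' in the state space of a $*$-algebra, {\it Rep. Math. Phys.} {\bf 9} (1976) 273--279.

\bibitem{YFG} K.~Yamagata, A.~Fujiwara, and R.~D.~Gill, Quantum local asymptotic normality based on a new quantum likelihood ratio, {\it Ann. Statist.} {\bf 41} (2013) 2197--2217.

\bibitem{ZP} P.~Zanardi and N.~Paunkovi\'c, Ground state overlap and quantum phase transitions, {\it Phys. Rev. E} {\bf 74} (2006) 031123.

\end{thebibliography}

\end{document}
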